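# The Price of Bounded Measurement Noise in Data-Driven Stochastic Constraint Tightening

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Tube-based stochastic predictive controllers tighten each constraint by a quantile of the disturbance, often computed from exact disturbance samples. We determine how much extra tightening is unavoidable when the data are $N$ state transitions measured with errors bounded by $m$. We consider the first step of the tube, a constraint normal $g$, and a known linear system with state matrix $A$. The disturbances are i.i.d., bounded and zero-mean, with an unknown law whose density along $g$ is bounded, and bounded away from zero near the quantile. If $A^\top g\neq g$, the minimax excess tightening has order $N^{-1/2}+m$, so no amount of data removes the effect of the noise. If $A^\top g=g$, the excess is at most of order $N^{-1/2}+\min\{m,1/\log\log N\}$. This is sharp when the eigenvalue $1$ is semisimple, so accuracy below the noise level requires doubly exponentially many samples. For fixed $m$, the same rates hold for noise that cannot anticipate the disturbances. As a consequence, we obtain the minimax rate in Rényi's stochastic geyser problem for bounded errors and bounded steps with bounded density.

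## I. INTRODUCTION

Chance constraints let a predictive controller operate closer to its limits than a worst-case design allows. This gain depends on knowledge of the disturbance distribution. Kerz et al. [1] showed how to build such a controller from data, by combining Willems' lemma [2] with sample-based stochastic tubes [3]. In their model, disturbances are random with unknown law, and measurement noise is bounded but otherwise arbitrary.

The guarantees in [1] allow measurement noise only during operation. The offline data must be exact and must include the disturbances. Section VI of [1] suggests that inexact data could be handled by more conservative constraint sets. This raises a basic question: how much conservatism is necessary, and can a longer experiment remove it?

*Related work*

Later schemes avoid disturbance records by assuming a known disturbance density [4], a sub-Gaussian variance proxy [5], or Gaussian noise [6]. Boskos et al. [7] construct Wasserstein ambiguity sets from noisy outputs, and note that their empirical distribution need not be consistent. These works give sufficient margins. They do not bound what an arbitrary design can achieve.

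The closest mathematical work concerns Rényi's *stochastic geyser problem*, which asks for the step law of a random walk whose positions are observed with errors. Bártfai [8] proved that an infinite record determines a law with exponential moments if the errors are $o(\log N)$. Erdős and Rényi [9] gave a proof based on large deviations over short windows. Halász and Major [10] showed that identification can fail without tail conditions, even for bounded errors. We are not aware of a published minimax rate for this problem.

*Contribution*

Under the assumptions of Section II, Theorem 1 gives the following orders for the smallest possible excess tightening at the first step of the tube.

| Data | Constraint normal | Minimax excess |
|---|---|---|
| exact | any | $N^{-1/2}$ |
| noise bound $m$ | $A^\top g\ne g$ | $N^{-1/2}+m$ |
| noise bound $m$ | $A^\top g=g$, eigenvalue $1$ semisimple | $N^{-1/2}+\min\{m,\,1/\log\log N\}$ |

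For every $A$ and fixed $m>0$, the excess can be driven to zero if and only if $A^\top g=g$, that is, if the constrained quantity is an integrator. Even in the last row, a plain worst-case inflation of the sample quantile is order-optimal until $N$ is doubly exponential in $1/m$.

The main contribution is the doubly exponential lower bound, for which we give two constructions. The first is sharp in both $m$ and $N$. The second is sharp in $N$ and uses noise that depends only on the past.

*Outline*

Section II states the problem, and Section III collects preliminaries. Section IV presents two tightening rules, and Section V proves their optimality. Section VI treats unknown system matrices, Section VII gives examples, and Section VIII concludes. The two constructions are in the Appendix.

**NOTATION**

Vector norms are Euclidean, $*$ denotes convolution, and $1_I$ is the indicator of $I$. The $p$-quantile of a distribution function $F$ is $\inf\{t:F(t)\ge p\}$. Total variation distance is abbreviated TV. Positive constants $c,C,N_0$ may change between occurrences. Unless stated otherwise, they depend only on $A,g,p$ and the parameter $\Lambda$ below. They never depend on $m$ or $N$. We write $X\asymp Y$ if $cY\le X\le CY$.

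## II. PROBLEM SETUP

Consider the system

$$x_{k+1}=Ax_k+Bu_k+d_k,\qquad \hat x_k=x_k+\mu_k, \tag{1}$$

with the chance constraint

$$\Pr\left(g^\top x_{k+1}\le b\mid x_k,\hat x_k,u_k\right)\ge p, \tag{2}$$

where $\|g\|=1$ and $p\in(0,1)$. Until Section VI, the matrices $A$ and $B$ are known.

### A. Available data

The data are $\hat x_0,\dots,\hat x_N$ and $u_0,\dots,u_{N-1}$. Inputs may be chosen by any causal, possibly randomized, function of the measurements. The initial state is unknown and may be random. Disturbances are not recorded.

**Assumption 1.** The $d_k$ are i.i.d. with $\mathbb E d_k=0$ and $\|d_k\|\le1$. Let $q$ be the $p$-quantile of $g^\top d_k$. The variable $g^\top d_k$ has a density that is at most $\Lambda$ everywhere and at least $1/\Lambda$ on $[q-1/\Lambda,q+1/\Lambda]$.

We fix any $\Lambda$ that is sufficiently large in terms of $A,g,p$. Nothing else is known about the law.

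**Assumption 2.** The noise satisfies $\|\mu_k\|\le m$ for a known $m\in[0,1]$.

As in robust control, Assumption 2 does not restrict how the noise depends on other signals. We also consider a smaller class.

**Definition 1 (Non-anticipating noise).** The noise is *non-anticipating* if each $d_k$ is independent of $(x_0,\mu_0,\dots,\mu_k,d_0,\dots,d_{k-1})$.

A *scenario* is a choice of initial state, disturbances and noise satisfying Assumptions 1 and 2.

### B. Desired properties

A *tightening rule* maps the data to a margin $\hat\eta$. The margin should be at least $q$ and exceed it as little as possible.

**Definition 2 (Minimax excess).** The minimax excess $\Delta_N(m)$ is the infimum of all $\Delta$ for which some experiment and rule achieve

$$\Pr(q\le\hat\eta\le q+\Delta)\ge0.9 \tag{3}$$

in every scenario. If (3) is required only for non-anticipating noise, the infimum is denoted $\Delta_N^{\rm na}(m)$.

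Clearly $\Delta_N^{\rm na}(m)\le\Delta_N(m)$.

## III. TUBE-BASED CONSTRAINT TIGHTENING

The controller in [1] predicts the nominal state $z=A\hat x_k+Bu_k$. The true successor is $x_{k+1}=z-A\mu_k+d_k$. For non-anticipating online noise, the nominal constraint

$$g^\top z\le b-m\|A^\top g\|-\eta \tag{4}$$

therefore implies (2) for all admissible $\mu_k$ if and only if $\eta\ge q$.

The term $m\|A^\top g\|$ pays for the online noise. The excess $\hat\eta-q$ is the further loss caused by the offline data, and it is incurred at every time step. Definition 2 covers every method of choosing $\eta$, whether it uses Hankel matrices, identification or ambiguity sets.

The data determine the residuals

$$w_k:=\hat x_{k+1}-A\hat x_k-Bu_k=d_k+\mu_{k+1}-A\mu_k. \tag{5}$$

We use three published results.

- **Dvoretzky–Kiefer–Wolfowitz inequality** [11]. The empirical distribution function of $N$ i.i.d. samples satisfies $\Pr(\|F_N-F\|_\infty>t)\le2e^{-2Nt^2}$.
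- **Esseen's inequality** [12, Sec. XVI.3]. Let $F,G$ be distribution functions with characteristic functions $\phi_F,\phi_G$, and let $F$ have a density bounded by $L$. For every $T>0$,
$$\|F-G\|_\infty\le\frac1\pi\int_{-T}^{T}\frac{|\phi_F(t)-\phi_G(t)|}{|t|}\,dt+\frac{24L}{\pi T}.$$
- **Komlós–Major–Tusnády theorem** [13]. A random walk $S_k$ with bounded i.i.d. steps of mean zero and variance one can be coupled with a standard Gaussian walk $W_k$ so that
$$\Pr\Big(\max_{k\le N}|S_k-W_k|>C\log N+t\Big)\le Ce^{-ct}\qquad\text{for all }t>0.$$
Here the constants depend only on the step law.

## IV. DATA-DRIVEN TIGHTENING FROM NOISY MEASUREMENTS

### A. Inflation of the sample quantile

Let $\rho=m(1+\|A^\top g\|)$. Define $\hat\eta_1$ as $\rho$ plus the empirical $(p+2N^{-1/2})$-quantile of $g^\top w_0,\dots,g^\top w_{N-1}$.

**Proposition 1.** For $N\ge N_0$, the rule $\hat\eta_1$ satisfies (3) with $\Delta=2\rho+4\Lambda N^{-1/2}$.

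*Proof.* With probability at least $1-2e^{-8}$, the empirical distribution function of the $g^\top d_k$ is uniformly within $2N^{-1/2}$ of the true one. By Assumption 1, its $(p+2N^{-1/2})$-quantile then lies in $[q,q+4\Lambda N^{-1/2}]$. By (5), $|g^\top w_k-g^\top d_k|\le\rho$, so the noise moves each order statistic by at most $\rho$. ∎

### B. Exponential moments for integrators

If $A^\top g=g$, the noise terms in $g^\top w_k$ telescope. A sum of consecutive residuals then has error at most $2m$, whatever its length. Following the idea of [8], [9], we exploit this through exponential moments.

**Algorithm 1: Tightening for $A^\top g=g$**

1. Set $\ell=\lfloor\sqrt{\log N}\rfloor$, $r=\lfloor\frac14\log\log N\rfloor$ and $\tau=6re^r/\ell$.
2. Sum the $g^\top w_k$ over $n=\lfloor N/\ell\rfloor$ disjoint blocks of $\ell$ consecutive steps. Call the sums $Y_1,\dots,Y_n$.
3. For $j=1,\dots,r$, compute $\hat M_j=\big(n^{-1}\sum_i e^{jY_i}\big)^{1/\ell}$.
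4. Let $\mathcal G$ be the set of laws $G$ on $[-1,1]$ with $|\int e^{jt}\,dG(t)-\hat M_j|\le\tau$ for $j=1,\dots,r$.
5. Return the supremum $\hat\eta_2$ of the $p$-quantiles of these laws, or $1$ if $\mathcal G$ is empty.

**Proposition 2.** Let $A^\top g=g$ and $N\ge N_0$, and let $F$ be the distribution function of $g^\top d_k$. With probability at least $0.9$,

$$F\in\mathcal G\qquad\text{and}\qquad\sup_{G\in\mathcal G}\|F-G\|_\infty\le\frac{C}{\log\log N}. \tag{6}$$

Consequently, $\hat\eta_2$ satisfies (3) with $\Delta=C/\log\log N$.

*Proof.* Let $M_j=\mathbb E e^{jg^\top d_k}$, and let $S_i$ be the block sums of the $g^\top d_k$. For each $j\le r$, the variables $e^{jS_i}/M_j^\ell$ are independent, have mean one, and lie in $[0,e^{2r\ell}]$. By Chebyshev's inequality, all $r$ of their averages lie in $[\frac12,\frac32]$, except with probability $4re^{2r\ell}/n$. This tends to zero, because $r\ell=o(\log N)$.

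On this event, $|Y_i-S_i|\le2$ gives $|\log(\hat M_j/M_j)|\le3r/\ell$. Since $M_j\le e^r$, we obtain $|\hat M_j-M_j|\le\tau$. Hence $F\in\mathcal G$.

Take $G\in\mathcal G$ and transform both laws by $t\mapsto e^t$, which preserves $\|F-G\|_\infty$. The transformed laws lie in $[e^{-1},e]$, and their first $r$ moments differ by at most $2\tau$. Their characteristic functions therefore differ at $t$ by at most

$$2\tau(e^{|t|}-1)+\frac{2(e|t|)^{r+1}}{(r+1)!}.$$

The transformed $F$ has density at most $e\Lambda$. Esseen's inequality with $T=r/e^3$ yields

$$\|F-G\|_\infty\le C\big(\tau e^{r/e^3}+e^{-r}+r^{-1}\big)\le C/r.$$

This proves (6). The lower density bound in Assumption 1 converts it into the quantile bound. ∎

**Remark 1.** Both rules satisfy $\hat\eta\ge q$ with probability at least $0.9$ for every i.i.d. disturbance in the unit ball. The density bounds are needed only to control the excess.

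## V. OPTIMALITY OF THE TIGHTENING

All lower bounds use Le Cam's two-point argument.

**Lemma 1.** Consider two scenarios in which $\hat x_0=0$ and $(d_k,\mu_k)_k$ is generated independently of the experiment design. If the laws of their residual sequences are within TV distance $1/2$, then any rule satisfying (3) in both has $\Delta\ge|q-q'|$, where $q,q'$ are the two quantiles.

*Proof.* By (5), the data are the same randomized function of the residuals in both scenarios. In the first scenario, $\hat\eta$ lies in $[q,q+\Delta]$ with probability at least $0.9$, and in $[q',q'+\Delta]$ with probability at least $0.4$. The intervals must intersect. ∎

Below we always choose $x_0=-\mu_0$. Put

$$a=\tfrac1{10}\min\{p,1-p\},\qquad q_0=p-\tfrac12,\qquad I_0=[q_0-a,q_0+a].$$

Thus $q_0$ is the $p$-quantile of the uniform law on $[-\frac12,\frac12]$.

Call a density *standard* if it is supported in $[-1,1]$, has mean zero, is at most $3/2$, and is at least $1/2$ within distance $a$ of its $p$-quantile. If $X$ has a standard density and $v$ is a fixed unit vector with $g^\top v>0$, then $d=Xv$ satisfies Assumption 1 for large $\Lambda$.

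**Lemma 2.** For all $m\ge0$ and $N\ge N_0$, $\Delta_N^{\rm na}(m)\ge cN^{-1/2}$.

*Proof.* Choose $\varphi$ supported in $[-\frac12,\frac12]$ with $|\varphi|\le\frac12$, $\int\varphi=\int t\varphi(t)\,dt=0$ and $\int_{-\infty}^{q_0}\varphi\ne0$. Take zero noise and $d=Xg$, where $X$ has density $1$ or $1+N^{-1/2}\varphi$ on $[-\frac12,\frac12]$. The quantiles differ by at least $cN^{-1/2}$. The relative entropy of the $N$-fold products is at most $1/4$. Pinsker's inequality and Lemma 1 complete the proof. ∎

### A. Constraints that are not integrators

Suppose that the sensor reports a small part of each disturbance one step late. The measurements then look like exact data generated by a different disturbance law.

**Lemma 3.** If $A^\top g\ne g$, then $\Delta_N^{\rm na}(m)\ge cm$ for every $N$.

*Proof.* Assume $m>0$. Choose a unit vector $v$ for which $\alpha=g^\top v$ and $\alpha'=g^\top Av$ differ. Let $V_k$ be i.i.d., equal to $1$ with probability $1/3$ and to $-1/2$ otherwise. Then $\mathbb EV_k=0$ and $\mathbb EV_k^3=1/4$.

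Fix a smooth function $H$, supported in some interval $[-L,L]$, such that $|H'|\le\frac12$ and

$$H(t)=\kappa(t^3+\alpha^3/4)\quad\text{for }|t|\le1+\|A\|,$$

where $\kappa>0$ is small. Set $\epsilon=am/(L+1+\|A\|)$. Let $X_k$ be i.i.d., independent of the $V_k$, with distribution function

$$t+\tfrac12+\epsilon H\big((t-q_0)/\epsilon\big),\qquad |t|\le\tfrac12.$$

Direct averaging gives

$$\Pr(X_k+\epsilon\alpha V_k\le q_0)=p,\qquad \Pr(X_k+\epsilon\alpha'V_k\le q_0)=p+\tfrac14\epsilon\kappa(\alpha^3-\alpha'^3).$$

Both variables have density at most $3/2$, so their $p$-quantiles differ by at least $cm$. Both densities are standard after subtracting the common mean $\mathbb EX_k$.

In the first scenario, set

$$d_k=(X_k-\mathbb EX_k)g+\epsilon V_kv,\qquad \mu_k=-\epsilon V_{k-1}v.$$

The noise is non-anticipating, and (5) becomes

$$w_k=(X_k-\mathbb EX_k)g+\epsilon V_{k-1}Av.$$

This sequence is i.i.d. Use it as the disturbance in the second scenario, with zero noise. Both disturbances have norm at most one, and the residual laws coincide. Lemma 1 applies. ∎

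### B. Integrators

For an integrator, Proposition 2 shows that two different laws are eventually distinguishable. The next two lemmas show that bounded noise can postpone this for a doubly exponential time. Their proofs are in the Appendix.

**Lemma 4 (Arbitrary noise).** For every sufficiently large integer $r$, there are standard densities $f_+,f_-$ whose $p$-quantiles differ by at least $c/r$, with the following property. If $2\le N\le\exp(e^{r/4})$, the random walks $S^\pm$ with these step densities and $S_0^\pm=0$ can be coupled so that

$$\Pr\Big(\max_{k\le N}|S_k^+-S_k^-|\le C/r\Big)\ge0.9. \tag{7}$$

**Lemma 5 (Non-anticipating noise).** For $N\ge N_0$ and $m\in(0,1]$, there is a standard density whose distribution function satisfies

$$F(q_0)\le p-\frac{cm}{\log\log N},$$

together with i.i.d. variables $X_k\sim F$ and errors $|e_k|\le m$ such that:

(a) each $X_k$ is independent of $(e_0,\dots,e_k,X_0,\dots,X_{k-1})$;

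(b) the law of $(X_k+e_k-e_{k+1})_{k<N}$ is within TV distance $1/N$ of that of $N$ independent uniform variables on $[-\frac12,\frac12]$.

**Theorem 1 (Price of inexact data).** Under Assumptions 1 and 2, the following hold for all $N\ge N_0$ and $m\in[0,1]$.

(a) If $A^\top g\ne g$, then
$$\Delta_N(m)\asymp\Delta_N^{\rm na}(m)\asymp N^{-1/2}+m.$$

(b) If $A^\top g=g$, then
$$cN^{-1/2}\le\Delta_N(m)\le C\Big(N^{-1/2}+\min\Big\{m,\frac1{\log\log N}\Big\}\Big).$$

(c) If $A^\top g=g$ and there is a vector $v$ with $Av=v$ and $g^\top v\ne0$, then
$$\Delta_N(m)\asymp N^{-1/2}+\min\Big\{m,\frac1{\log\log N}\Big\},\qquad \Delta_N^{\rm na}(m)\ge\frac{cm}{\log\log N}.$$
Such a vector exists whenever the eigenvalue $1$ is semisimple.

*Proof.* Part (a) follows from Proposition 1 and Lemmas 2 and 3. Part (b) follows from Lemma 2 and the better of the bounds in Propositions 1 and 2.

For (c), assume $m>0$ and normalize $v$ so that $\|v\|=1$ and $g^\top v>0$. Apply Lemma 4 with

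$$r=\big\lceil\max\{C'/m,\ 4\log\log N\}\big\rceil,$$

where $C'$ is sufficiently large. In the first scenario, set $d_k=(S^+_{k+1}-S^+_k)v$. Set $\mu_k=(S_k^--S_k^+)v$ on the event in (7), and $\mu_k=0$ otherwise. Then $\|\mu_k\|\le m$. Because $Av=v$, on that event

$$w_k=(S^-_{k+1}-S^-_k)v.$$

In the second scenario, use the steps of $S^-$ and zero noise. The residual laws are within TV distance $0.1$, so Lemma 1 gives $\Delta_N(m)\ge c/r$. Together with (b), this proves the first claim.

For the second claim, take $d_k=X_kv$ and $\mu_k=-e_kv$ from Lemma 5. Compare this scenario with uniform steps along $v$ and zero noise, and apply Lemma 1.

Finally, if the eigenvalue $1$ is semisimple, the state space is the direct sum of $\ker(A-I)$ and $\operatorname{im}(A-I)$. Since $g^\top$ annihilates the second summand, it cannot annihilate the first. ∎

In case (c), for fixed $m>0$, the number of samples needed for a small excess $\varepsilon$ is therefore $\exp(\exp(\Theta(1/\varepsilon)))$ in both noise classes.

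**Corollary 1 (Stochastic geyser problem).** Fix $m\in(0,1]$ and $\Lambda\ge3/2$. Suppose that a random walk has i.i.d. steps in $[-1,1]$ with density at most $\Lambda$, and that its positions at times $0,\dots,N$ are observed with errors at most $m$. At confidence $0.9$, the minimax sup-norm error for its step distribution function has order $1/\log\log N$. This holds for both arbitrary and non-anticipating errors.

*Proof.* The proof of (6) uses neither the zero mean nor the lower density bound, so any member of $\mathcal G$ attains the rate. Lemma 5 and the two-point argument give the lower bound. ∎

## VI. ON THE CASE OF UNKNOWN SYSTEM MATRICES

The lower bounds also apply to rules that do not know $A$ and $B$. For small noise, the order $N^{-1/2}+m$ remains attainable if a stabilizing gain is available for the experiment.

**Proposition 3.** Let $(A,B)$ be controllable, $A+BK$ Schur stable, and $\|x_0\|\le1$. Apply $u_k=K\hat x_k+\sigma_k$, where the entries of all $\sigma_k$ are independent random signs, independent of the disturbances. There are constants $m_0,N_0,C_1$, which may also depend on $B$ and $K$, such that for $m\le m_0$ and $N\ge N_0$ the least-squares residuals $\hat w_k$ satisfy

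$$\Pr\Big(\max_{k<N}\|\hat w_k-d_k\|\le C_1(m+N^{-1/2})\Big)\ge0.99.$$

*Proof.* Let $\varphi_k=(\hat x_k,u_k)$, and let $\varphi_k^\circ$ be the same regressor for zero noise and zero initial state. By stability, both are bounded and $\|\varphi_k-\varphi_k^\circ\|\le C(m+\lambda^k)$ for some $\lambda<1$.

By controllability, $N^{-1}\sum\varphi_k^\circ\varphi_k^{\circ\top}$ has expectation at least $cI$ for large $N$. Its entries have variance $O(1/N)$, because $\varphi^\circ$ is an exponentially stable filter of bounded independent variables. The martingale average $N^{-1}\sum d_k\varphi_k^{\circ\top}$ has second moment $O(1/N)$.

Also, $\|w_k-d_k\|\le Cm$. For small $m$ and large $N$, Chebyshev's inequality thus gives, with probability at least $0.99$,

$$\frac1N\sum\varphi_k\varphi_k^\top\succeq\frac c2I,\qquad \Big\|\frac1N\sum w_k\varphi_k^\top\Big\|\le C(m+N^{-1/2}).$$

The least-squares error in $[A\ B]$ is then at most $C(m+N^{-1/2})$. Boundedness of $\varphi_k$ gives the claim. ∎

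Given a bound on $C_1$, the proof of Proposition 1 applies to $\hat w_k$ with $\rho=C_1(m+N^{-1/2})$.

## VII. EXAMPLES

For a storage level $x_{k+1}=\lambda x_k+u_k+d_k$, any leak $\lambda<1$ forces a permanent excess of order $m$. For $\lambda=1$ the excess vanishes, but only like $1/\log\log N$. Note that $\log\log N<4$ for all $N\le10^{23}$.

In the double-mass-spring-damper system of [1], the constraint normals are coordinate vectors, and none satisfies $A^\top g=g$. If the disturbance is known only through Assumption 1, Theorem 1(a) applies to every state constraint.

## VIII. CONCLUSION

For the first step of a stochastic tube, and under Assumptions 1 and 2, boundedly corrupted measurements can asymptotically replace exact disturbance samples only for constraints on integrators. For all other constraints, worst-case inflation of the sample quantile is minimax optimal up to a constant. For semisimple integrators, the exact-data margin is recovered at the rate $1/\log\log N$ and no faster, even under non-anticipating noise.

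Two questions remain open. We have not shown that Theorem 1(b) is sharp when $g^\top$ annihilates $\ker(A-I)$, as it does for the velocity of a double integrator. For non-anticipating noise on an integrator, our bounds match in $N$ but not in their dependence on $m$.

## APPENDIX

### A. Proof of Lemma 4

Distinct laws with the same convolution square are classical [12, Sec. XV.2a]; compare also the counterexample in [10]. Compactly supported laws cannot have this property. We construct two whose convolution squares are exponentially close, rearrange the steps within pairs, and remove the remaining defect by strong approximation at a much finer scale.

**Step 1: The densities.** Let $u=a/r$ and $\omega=4\pi/u$. Let $U$ be the uniform law on $[-u/2,u/2]$. Define

$$f=1_{[-1/2,1/2]}*U^{*r},\qquad f_0=1_{I_0}*U^{*r},$$

$$\nu(x)=\tfrac12f_0(x)\sin(\omega(x-q_0)),\qquad f_\pm=f\pm\nu.$$

The functions $f$ and $f_0$ are continuous and log-concave, with $0\le f_0\le f\le1$. Moreover, $f=1$ on $|x|\le(1-a)/2$, and $\int_{-\infty}^{q_0}f=p$.

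The Fourier transform $\hat U(\xi)=\sin(u\xi/2)/(u\xi/2)$ vanishes at $\pm\omega$. Hence the moments of $\nu$ of orders $0,\dots,r-1$ vanish. On $(-\infty,q_0]$, the derivative $f_0'$ is a translate of the density of $U^{*r}$. Integration by parts and $\hat U(\omega)=0$ give

$$\int_{-\infty}^{q_0}\nu=-\frac1{2\omega}.$$

Since $f/2\le f_\pm\le3f/2$, the densities $f_\pm$ are standard, and their quantiles differ by at least $2/(3\omega)$.

**Step 2: Pair sums.** The function $\zeta=f*\nu$ is supported in $|s|\le1-8a$. For every $\xi$ and either sign, one of $\xi$ and $\xi\pm\omega$ has modulus at least $\omega/2$. Thus $|\hat U(\xi)\hat U(\xi\pm\omega)|\le1/\pi$. Fourier inversion, followed by Cauchy–Schwarz and Plancherel for the two indicator factors, gives

$$\|\zeta\|_\infty\le\pi^{-r}. \tag{8}$$

Write a pair of steps as $(s/2+t,s/2-t)$. In these coordinates, the pair densities are

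$$\Pi_\pm(s,t)=f_\pm(s/2+t)f_\pm(s/2-t).$$

They satisfy $\int(\Pi_+-\Pi_-)\,dt=4\zeta(s)$. Let $\Theta$ be the symmetric triangular density on $[-a,a]$, and set

$$\Pi=\Pi_-+4\zeta(s)\Theta(t),\qquad G_s(t)=f(s/2+t)f(s/2-t).$$

We have $\Pi_\pm\ge G_s/4$. Also, $G_s(t)=1$ on the rectangle

$$\mathcal R=\{|s|\le1-7a,\ |t|\le a\}.$$

By (8), for large $r$, $\Pi$ is a density with $\Pi\ge G_s/8$. It has the same $s$-marginal as $\Pi_+$.

**Step 3: Coupling $\Pi$ and $\Pi_+$ with equal sums.** Fix $s$. The function $\gamma_s(t)=f_0(s/2+t)f(s/2-t)$ is unimodal and at most $G_s(t)$. If it vanishes identically, $\Pi(s,\cdot)=\Pi_+(s,\cdot)$. Otherwise, let $t_s$ be a mode and put

$$K(t)=\int_{-\infty}^t\gamma_s(y)\sin\big(\omega(s/2+y-q_0)\big)\,dy.$$

Then $K(\infty)=2\zeta(s)$. The second mean value theorem gives

$$|K(t)|\le\frac{2\gamma_s(t)}\omega\quad(t\le t_s),\qquad |K(t)-2\zeta(s)|\le\frac{2\gamma_s(t)}\omega\quad(t\ge t_s). \tag{9}$$

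In particular, $|\zeta(s)|\le2\gamma_s(t_s)/\omega$. Consider

$$J(t):=\int_{-\infty}^t(\Pi_+-\Pi)(s,y)\,dy=K(t)-K(-t)+2\zeta(s)-4\zeta(s)\int_{-\infty}^t\Theta.$$

If $|t|\ge\max\{|t_s|,a\}$, then (9) gives $|J(t)|\le4G_s(t)/\omega$. For the remaining $t$, it gives $|J(t)|\le4G_s(t)/\omega+6|\zeta(s)|$. In that range, $|\zeta(s)|\le2G_s(t)/\omega$:

- If $|t|\le|t_s|$, then $G_s(t)\ge G_s(t_s)\ge\gamma_s(t_s)$, because $G_s$ is even and log-concave.
- If $|t|\le a$, then either $\zeta(s)=0$, or $G_s(t)=1$ and (8) applies for large $r$.

Therefore $|J(t)|\le16G_s(t)/\omega$ everywhere.

Now interpolate by $\Pi_\lambda=(1-\lambda)\Pi+\lambda\Pi_+$ for $\lambda\in[0,1]$. By the implicit function theorem, each conditional quantile of $t$ given $s$ moves with speed $|J|/\Pi_\lambda\le128/\omega$. Monotone rearrangement at fixed $s$ therefore maps $\Pi$ to $\Pi_+$ while changing $t$ by at most $128/\omega$.

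**Step 4: Coupling sequences with laws $\Pi_-$ and $\Pi$.** Put $h=u/\lceil e^{r/4}\rceil$ and $\nabla\phi(s)=\phi(s)-\phi(s-h)$. We first show that

$$\zeta=\nabla^3\psi,\qquad \operatorname{supp}\psi\subset\{|s|\le1-8a\},\qquad \|\psi\|_\infty\le(3/h)^3\pi^{-r}. \tag{10}$$

The vanishing moments of $\nu$ imply that it is the third derivative of a compactly supported function. Since $u/h$ is an integer, $f$ has three convolution factors $U_h$, where $U_h$ is uniform on $[0,h]$. The identity $(U_h*\phi)'=h^{-1}\nabla\phi$ yields $\zeta=\nabla^3\psi$ with compactly supported $\psi$.

For compactly supported $\phi$,

$$\phi(s)=\sum_{i\ge0}\nabla\phi(s-ih)=-\sum_{i\ge1}\nabla\phi(s+ih).$$

Applying this three times proves the rest of (10). Since $e^{3/4}<\pi$, the bound in (10) tends to zero as $r\to\infty$.

Define the probability measures

$$Q_1=\tfrac14\delta_0+\tfrac34\delta_{2h},\qquad Q_2=\tfrac34\delta_h+\tfrac14\delta_{3h}.$$

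They have equal means and variances, and $\nabla^3$ is convolution with $4(Q_1-Q_2)$. Let $E_1,E_2$ be the positive and negative parts of $16\psi(s)\Theta(t)$. With convolution in $s$, we can write

$$\Pi_-=E_0+E_1*Q_2+E_2*Q_1,\qquad \Pi=E_0+E_1*Q_1+E_2*Q_2.$$

The common remainder $E_0$ is nonnegative for large $r$. Indeed, the convolution terms tend uniformly to zero and are supported in $\mathcal R$, where $\Pi_-\ge1/4$.

For each pair of steps, independently draw a type $i\in\{0,1,2\}$ and a location $(s,t)$ with joint density $E_i(s,t)$. Use the same type and location in both sequences. For type $0$, make no change. For types $1$ and $2$, add to $s$ a displacement with the law specified in the last display.

Apply the Komlós–Major–Tusnády theorem to the standardized laws of $Q_1$ and $Q_2$, which do not depend on $h$, and join the two couplings through their Gaussian walk. This couples a $Q_1$-walk and a $Q_2$-walk within $Ch\log N$ for $N$ steps, with probability at least $0.95$. Take two independent copies of this coupling, independent of the types and locations. Use one for the successive displacements of type $1$, and the other for those of type $2$.

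The resulting pair sequences are i.i.d. with densities $\Pi_-$ and $\Pi$, respectively. With probability at least $0.9$, their cumulative pair sums differ by at most $Ch\log N$. Apply Step 3 to each pair in the second sequence. At all times up to $N$, including odd times, the two walks then differ by at most

$$Ch\log N+\tfrac32h+128/\omega\le C/r.$$

This proves (7). ∎

### B. Proof of Lemma 5

We prescribe the conditional law of the error given the observations and realize it by Bayes' rule. This device comes from the theory of intertwined Markov chains [14], [15]. The difficulty is to keep the prescribed law nonnegative. We do this with a cascade of feedback loops, in which the fluctuations are essentially squared from one loop to the next.

**Step 1: The density.** Set

$$R=\lceil2\log_2\log N\rceil,\qquad h=\frac{am}{6R},\qquad \omega=\frac\pi h.$$

Let $T\phi(x)=\phi(x-h)$, $\nabla=1-T$ and $S=(1+T)/2$. Identify a Laurent polynomial $\sum c_iT^i$ with the signed measure $\sum c_i\delta_{ih}$. Define

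$$\nu_0(x)=2^{-2R-1}1_{I_0}(x)\sin(\omega(x-q_0)),\qquad \nu=\nabla^{2R}\nu_0.$$

Since $T$ changes the sign of the sine,

$$\nabla^j\nu_0(x)=2^{j-2R-1}\sin(\omega(x-q_0))\,S^j1_{I_0}(x). \tag{11}$$

Thus $|\nu|\le1/2$, and $\nu$ has zero integral and zero first moment. Moreover,

$$\int_{-\infty}^{q_0}\nu=\int_{q_0-h}^{q_0}\nabla^{2R-1}\nu_0=-\frac h{2\pi}.$$

Let $f=1_{[-1/2,1/2]}$. The density $f+\nu$ is standard and has the required value of $F(q_0)$.

**Step 2: A family of error laws.** For a state $s=(M_1,\dots,M_R,Z)$, define

$$D=\frac1{6R+1}\sum_{i=-2R}^{4R}T^i,\qquad P_s=D+\sum_{j=1}^RM_j\nabla^j+Z\nabla^{2R},\qquad \pi_s=S^{2R}P_s.$$

The probability measure $S^{2R}D$ gives mass $1/(6R+1)$ to each of $0,h,\dots,4Rh$. For $1\le j\le2R$, the signed measure

$$S^{2R}\nabla^j=\Big(\frac{1-T^2}2\Big)^jS^{2R-j}$$

is supported on those points, has total mass zero, and has coefficients of modulus at most one. Therefore $\pi_s$ is a probability measure on $[-m,m]$ whenever

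$$|Z|+\sum_j|M_j|\le\frac1{6R+1}. \tag{12}$$

Put $\beta=1/(28R^2)$. Call $s$ *good* if $|Z|\le2^{1-R}$ and $|M_j|\le\beta$ for all $j$. Define

$$H=\frac{4\log N}{a\beta},\qquad \epsilon_R=2^{1-R},\qquad \epsilon_{j-1}=H\epsilon_j^2.$$

For large $N$, $H\epsilon_R\le1/2$. Since $H\epsilon_j=(H\epsilon_R)^{2^{R-j}}$ and $2^R\ge(\log N)^2$, we obtain

$$\epsilon_1\le\dots\le\epsilon_R\le\beta/4,\qquad N\epsilon_1\le\beta. \tag{13}$$

**Step 3: An exact transition identity.** For a good state, put

$$\theta_s=\Big(D+\sum_jM_j\nabla^j\Big)\nu_0.$$

By (11), $|\theta_s|\le2^{-R}$. Both $\theta_s$ and $\nu$ are supported in $I=[q_0-2a,q_0+2a]$, and

$$P_s\nu=\nabla^{2R}(\theta_s+Z\nu). \tag{14}$$

Let $\chi=S^R1_{[q_0-3a,q_0+3a]}$. Then $0\le\chi\le1$, $\chi=1$ on $I$, and $\int\chi=6a$. The functions $\nabla\chi$ and $\nabla^R\chi$ have integral zero and are bounded by one; for the latter, use $\nabla S=(1-T^2)/2$. All these functions are supported where $f=1$.

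Set $c_1=0$ and $c_j=\epsilon_{j-1}\operatorname{sgn}(M_j)$ for $j\ge2$. Given an observed increment $w$, define the next state $s'=\Phi(s,w)$ by

$$\begin{aligned}
Z'&=Z+\theta_s(w)+Z\nu(w)-Z\chi(w),\\
M_R'&=M_R-c_R\chi(w)+Z\nabla^R\chi(w),\\
M_j'&=M_j-c_j\chi(w)+c_{j+1}\nabla\chi(w),\qquad j<R.
\end{aligned} \tag{15}$$

If $w\in I$, then $|Z'|\le|Z|/2+2^{-R}$. Otherwise $|Z'|\le|Z|$. In both cases, $|Z'|\le2^{1-R}$. Also, $|M_j'|\le2\beta$ by (13). For large $N$, every successor of a good state therefore satisfies (12).

Draw $W$ with density $f$, and then $E'$ with law $\pi_{\Phi(s,W)}$. The density of $W+E'$ is

$$\pi_sf+S^{2R}\Big[\nabla^{2R}(\theta_s+Z\nu-Z\chi)+Z\nabla^{2R}\chi-\sum_{j=1}^Rc_j\nabla^j\chi+\sum_{j=1}^{R-1}c_{j+1}\nabla^{j+1}\chi\Big].$$

All terms containing $\chi$ cancel. By (14),

$$W+E'\ \text{ has density }\ \pi_s(f+\nu). \tag{16}$$

**Step 4: The non-anticipating errors.** Start with $s_0=0$ and $e_0\sim\pi_0$. At time $k$, draw $X_k$ with density $f+\nu$, independently of everything drawn before.

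If $s_k$ is good, use the pair $(W,E')$ of Step 3 for $s=s_k$. Draw $(w_k,e_{k+1})$ from its conditional law given

$$W+E'=e_k+X_k,$$

and set $s_{k+1}=\Phi(s_k,w_k)$. If $s_k$ is not good, keep $s_k$ and $e_k$ fixed and set $w_k=X_k$.

In all cases $w_k=X_k+e_k-e_{k+1}$ and $|e_k|\le m$, and property (a) holds.

Suppose that $s_k$ is good and that $e_k$ has conditional law $\pi_{s_k}$ given $w_0,\dots,w_{k-1}$. Then $e_k+X_k$ has the conditional density in (16). Hence $(w_k,e_{k+1})$ has exactly the conditional law of $(W,E')$. In particular, $w_k$ is conditionally uniform, and $e_{k+1}$ has conditional law $\pi_{s_{k+1}}$ given $w_0,\dots,w_k$.

By induction, the observations can be coupled to agree with i.i.d. uniform variables until the state first fails to be good. It remains to bound the probability that this happens by time $N$.

**Step 5: The exit probability.** Drive (15) by i.i.d. uniform variables, stopping at the first state that is not good. The bound on $Z$ is never violated. Neither is the bound on $M_1$, because $|M_1|\le N\epsilon_1\le\beta$.

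Fix $j\ge2$. Before stopping, each increment of $M_j$ has modulus at most $2\epsilon_j\le\beta/2$. It is the sum of the drift $-6a\epsilon_{j-1}\operatorname{sgn}(M_j)$ and a martingale difference bounded by $2\epsilon_j$.

Suppose that $M_j$ exceeds $\beta$. Immediately after its last nonpositive value, it was at most $\beta/2$. If $n$ further steps were needed, their martingale differences sum to at least $\beta/2+6a\epsilon_{j-1}n$. For a fixed interval of $n$ steps, Azuma's inequality bounds the probability of such a sum by

$$\exp\Big(-\frac{(\beta/2+6a\epsilon_{j-1}n)^2}{8n\epsilon_j^2}\Big)\le\exp\Big(-\frac{a\beta\epsilon_{j-1}}{\epsilon_j^2}\Big)=N^{-4}.$$

The case $M_j<-\beta$ is symmetric. A union bound over intervals, signs and coordinates gives an exit probability of at most $2R/N^2\le1/N$. This proves (b). ∎
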